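# Exact Minimal Order of Linear Time-invariant Appointed-time Unknown Input Observers with Point Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many integrators a linear time-invariant observer with finitely many point delays needs in order to recover the state of a linear system exactly from a preset time onward. The system may have unknown inputs and is assumed to satisfy the standard matching and no-zero conditions. Let $\nu$ be the order of the classical reduced-order asymptotic observer. Lv, Li and Duan obtained an appointed-time observer of order $2\nu$ with one delay, for almost all preset times. For every preset time and every choice of $k$ delays up to that time, we construct a stable observer of order $\nu+\lceil\nu/k\rceil$. In particular, $\nu+1$ integrators and one stored scalar signal suffice. We then give a formula for the least order over all linear time-invariant interconnections of integrators and point delays. It equals $\nu+1$ if $\nu\ge1$ and the system is controllable from its known and unknown inputs together. For such systems, the order $\nu+\lceil\nu/k\rceil$ is optimal when $k$ delays act on the observer output only, and also over all interconnections whose delays are multiples of $h$ and whose preset time is $kh$. The least order with one output delay is found without any controllability assumption.

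**Keywords:** Appointed-time observer, unknown input observer, minimal order, time delay, lower bound

## 1 Introduction

An observable linear system with $n$ states and $m$ independent outputs has an asymptotic observer of order $n-m$ [Luenberger (1964)]. This paper asks what the corresponding number is when the estimate must become exact at a preset time. The system under study is

$$
\dot x=Ax+Bu+Ew,\qquad y=Cx+Du+Fw, \tag{1}
$$

with state $x\in\mathbb R^n$, known input $u$, unknown input $w$ and measured output $y\in\mathbb R^m$.

Asymptotic estimation for (1) is well understood. Existence conditions were found in Kudva et al. (1980) and Hautus (1983), and Hou and Müller (1994) gave a design of order

$$
\nu=n-\operatorname{rank}\begin{bmatrix}C&F\end{bmatrix}+\operatorname{rank}(F).
$$

Exact estimation at a preset time $\tau$ becomes possible with constant gains once delays are allowed. Medvedev and Toivonen (1994) developed continuous-time deadbeat observers based on several delayed measurements. Engel and Kreisselmeier (2002) combined two Luenberger observers with one delay, at order $2n$, and Raff et al. (2006) carried this pairwise structure over to unknown inputs. The closest work is Lv, Li and Duan (2022), where a pair of reduced-order observers gives order $2\nu$ for almost all $\tau$.

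Other approaches give up time invariance. They use unbounded gains [Holloway and Krstic (2019)], periodic jumps [Pin et al. (2019)] or periodic delayed output injection, which permits the classical reduced order [Li et al. (2023); Zhou et al. (2024)]. Such observers are outside the class considered here and are discussed in Remark 2.

The order $2\nu$ is the natural limit of the pairwise structure, but it is not a lower bound for time-invariant observers in general. Under the same assumption as in Lv et al. (2022), namely Assumption 1 below, we prove the following for every $\tau>0$.

- Any $k$ distinct delays with largest value $\tau$ admit a stable observer of order $\nu+\lceil\nu/k\rceil$. This is less than $2\nu$ whenever $\nu,k\ge2$.
- The least order over all linear time-invariant observers with finitely many point delays is given by an explicit formula and never exceeds $\nu+1$. The delays may be incommensurate and may lie in feedback loops.
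- If $(A,[B\ E])$ is controllable, then $\nu+\lceil\nu/k\rceil$ is the least order with $k$ output delays. It is also the least order over all such time-invariant structures whose delays are multiples of $h\le\tau$, where $k=\lfloor\tau/h\rfloor$.
- With the single output delay $\tau$, the least order is the dimension of an explicit subspace. It equals $2\nu$ exactly when all unmeasured state directions are reachable.

The designs build on two known ideas: Luenberger's filter, and the recovery of an autonomous state from delayed samples, as in the deadbeat observers cited above. The new points are a single filter whose small residual reveals its whole error, and the matching lower bounds.

Section 2 treats systems without unknown inputs. Section 3 includes the unknown input and states the main result, Theorem 5. Section 4 gives an application and two examples, and Section 5 concludes.

**Notations.** $X^+$ is the Moore–Penrose inverse, $\mathbf e_i$ is the $i$-th unit vector, and $\operatorname{col}$ stacks its arguments vertically. The complexification of a real space $\mathcal X$ is $\mathcal X_{\mathbb C}$.

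## 2 Minimal-order Appointed-time Observers

### 2.1 Problem Analysis

Let $\eta=\operatorname{col}(y,u)$. A well-posed interconnection of constant gains, $r$ integrators and finitely many point delays has the form

$$
\begin{aligned}
\dot z&=Mz+G\eta+J\omega, &\qquad \zeta&=Kz+L\eta+S\omega,\\
\hat x&=Pz+Q\eta+R\omega, & \omega_i(t)&=\zeta_i(t-h_i),
\end{aligned} \tag{2}
$$

where $z\in\mathbb R^r$ and $h_i>0$. We call (2) a *delay network of order $r$*. Its initial data are $z(0)$ and the initial contents of the delay lines. It is *$\tau$-exact* if $\hat x(t)=x(t)$ for all $t\ge\tau$, all initial data of the system and the network, and all piecewise continuous inputs.

A special case is the *tapped observer* with delays $0=\tau_0<\tau_1<\dots<\tau_k=\tau$:

$$
\dot z=Mz+G\eta,\qquad
\hat x(t)=\sum_{j=0}^k\big[P_jz(t-\tau_j)+Q_j\eta(t-\tau_j)\big]. \tag{3}
$$

It is *stable* if $M$ is Hurwitz. The pairwise observers are of the form (3) with $k=1$, and their order is counted in the same way.

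Let $\mathcal R$ be the reachable subspace of $(A,[B\ E])$, and define

$$
\begin{aligned}
\mathcal K&=\{a\in\mathbb R^n: Ca\in\operatorname{im}F\},\\
\mathcal K_\lambda&=\{a\in\mathcal K_{\mathbb C}:(A-\lambda I)a\in\mathcal R_{\mathbb C}\},\qquad\lambda\in\mathbb C,\\
\mathcal W&=\{(a_0,\dots,a_k)\in\mathcal K^{k+1}: a_0-e^{A\tau_j}a_j\in\mathcal R,\ j=1,\dots,k\}.
\end{aligned} \tag{4}
$$

Then $\dim\mathcal K=\nu$. Put $\nu_c=\dim(\mathcal K\cap\mathcal R)$ and $\kappa=\max_\lambda\dim_{\mathbb C}\mathcal K_\lambda$, so that $\nu_c\le\kappa\le\nu$. If $\lambda$ is not an eigenvalue of $A$, then $\mathcal K_\lambda=(\mathcal K\cap\mathcal R)_{\mathbb C}$, so finitely many rank tests determine $\kappa$. The least order will turn out to be

$$
r^*=\begin{cases}0,&\kappa=0,\\ \max\{\kappa,\ \nu_c+1\},&\kappa\ge1.\end{cases} \tag{5}
$$

In the rest of this section, $E=0$, $F=0$ and $(A,C)$ is observable. Replacing $y$ by $y-Du$, we take $D=0$. Thus $\mathcal K=\ker C$. If $\nu=0$, the static estimate $C^+y$ is exact, so we assume $\nu\ge1$.

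All designs use the following filter. If $TA-MT$ vanishes on $\mathcal K$, then $H=(TA-MT)C^+$ satisfies $HC=TA-MT$. Consequently,

$$
\dot z=Mz+Hy+TBu \tag{6}
$$

has an error $\tilde z=z-Tx$ that obeys $\dot{\tilde z}=M\tilde z$.

### 2.2 Observer Design

The first step arranges all unmeasured directions in one chain.

**Lemma 1.** *There exist $T_0\in\mathbb R^{(\nu+1)\times n}$ and a basis $b_1,\dots,b_\nu$ of $\mathcal K$ such that*

$$
T_0b_i=\mathbf e_i,\qquad T_0Ab_i=\mathbf e_{i+1},\qquad i=1,\dots,\nu. \tag{7}
$$

**Proof.** Choose coordinates $(x_a,x_b)$ with $\mathcal K=\{x_a=0\}$, and partition $A$ accordingly. The pair $(A_{bb},A_{ab})$ is observable, since an unobservable eigenvector would give an eigenvector of $A$ in $\mathcal K$.

By the dual of the lemma of Heymann (1968), there are a matrix $L_0$ and a row $c$ such that $(A_{bb}+L_0A_{ab},\,cA_{ab})$ is observable. Adding to $L_0$ a column times $c$ preserves this property and places the poles arbitrarily. Hence we may take $N_0=A_{bb}+L_0A_{ab}$ nilpotent.

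After a change of basis in $x_b$, this single-output pair is in observer canonical form: $N_0\mathbf e_i=\mathbf e_{i+1}$ for $i<\nu$, $N_0\mathbf e_\nu=0$ and $cA_{ab}=\mathbf e_\nu^T$. Set

$$
T_0=\begin{bmatrix}L_0&I_\nu\\ c&0\end{bmatrix},\qquad b_i=\operatorname{col}(0,\mathbf e_i).
$$

Then $T_0b_i=\mathbf e_i$ and $T_0Ab_i=\operatorname{col}(N_0\mathbf e_i,\mathbf e_\nu^T\mathbf e_i)=\mathbf e_{i+1}$. ∎

Let $\mu=\lceil\nu/k\rceil$ and $r=\nu+\mu$. Choose a real monic polynomial $\chi$ of degree $r$ whose roots satisfy

$$
\operatorname{Re}s<0,\qquad|\operatorname{Im}s|<\pi/\tau. \tag{8}
$$

Let $M$ be the companion matrix of $\chi$ with $M\mathbf e_i=\mathbf e_{i+1}$ for $i<r$. Let $T\in\mathbb R^{r\times n}$ be $T_0$ followed by $\mu-1$ zero rows. By (7), $TA-MT$ vanishes on $\mathcal K$, so the filter (6) is available. With $\Pi=[0\ \ I_\mu]$ and $\mathcal O=\operatorname{col}(\Pi e^{-M\tau_0},\dots,\Pi e^{-M\tau_k})$, complete it by

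$$
\begin{aligned}
\rho&=\Pi(z-TC^+y),\\
\hat x(t)&=\begin{bmatrix}T\\ C\end{bmatrix}^+
\begin{bmatrix}z(t)-\mathcal O^+\operatorname{col}\big(\rho(t-\tau_0),\dots,\rho(t-\tau_k)\big)\\ y(t)\end{bmatrix}.
\end{aligned} \tag{9}
$$

**Theorem 1.** *Let $(A,C)$ be observable. For all delays $0<\tau_1<\dots<\tau_k=\tau$ and every $\chi$ satisfying (8), equations (6) and (9) define a stable $\tau$-exact tapped observer of order $\nu+\lceil\nu/k\rceil$.*

The proof uses a classical bound on the zeros of exponential polynomials.

**Lemma 2** (Pólya and Szegő (1972), Part III, Problem 206.2). *Let $\tau_0,\dots,\tau_k$ be distinct points of $[0,\tau]$. Let $q_j$ be polynomials, not all zero, with $\deg q_j<\mu_j$, where $\mu_j=0$ means $q_j=0$. Then $\sum_jq_j(s)e^{-\tau_js}$ has at most $\sum_j\mu_j-1+\beta\tau/\pi$ zeros in the strip $|\operatorname{Im}s|\le\beta$, counted with multiplicity.*

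**Proof of Theorem 1.** We first show that $\mathcal O$ has full column rank. Since $(k+1)\mu\ge r$, there are integers $0\le\mu_j\le\mu$ with sum $r$. The functions $s^le^{-\tau_js}$ with $0\le l<\mu_j$ span a real space $\mathcal F$ of dimension $r$.

The minimal polynomial of $M$ is $\chi$. If $f\in\mathcal F$ and $f(M)=0$, then $f$ has at least $r$ zeros in a strip $|\operatorname{Im}s|\le\beta$ with $\beta<\pi/\tau$. Lemma 2 forces $f=0$. Thus $f\mapsto f(M)$ maps $\mathcal F$ onto the $r$-dimensional space of real polynomials in $M$.

The number $\mathbf e_r^TM^l\mathbf e_i$ is $0$ for $i+l<r$ and $1$ for $i+l=r$. This shows that $(M,\mathbf e_r^T)$ is observable, and that $\mathbf e_r^TM^l$ lies in the row space of $\Pi$ for $l<\mu$. Therefore $\mathcal O\xi=0$ implies $\mathbf e_r^Tf(M)\xi=0$ for all $f\in\mathcal F$. It follows that $\mathbf e_r^TM^l\xi=0$ for all $l\ge0$, and so $\xi=0$.

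By (7), $\Pi T$ vanishes on $\mathcal K$. Hence $\Pi TC^+C=\Pi T$ and $\rho=\Pi\tilde z$. For $t\ge\tau$, the stacked residuals in (9) equal $\mathcal O\tilde z(t)$, so the last factor in (9) is $\operatorname{col}(Tx(t),Cx(t))$. Since $T$ is injective on $\ker C$, the matrix $\operatorname{col}(T,C)$ has full column rank, and $\hat x(t)=x(t)$. ∎

**Remark 1.** Only the $\mu$ components of $\rho$ are stored, over a window of length $\tau$. The saving in integrators is therefore not paid for by more delay memory. For $k=\nu$, the order is $\nu+1$ and a single scalar is stored. Any negative real poles, repeated or not, work for all delays, so there are no exceptional values of $\tau$. When all poles coincide, the interpolation step is the classical normality of Hermite's approximations to exponentials [Mahler (1968)].

### 2.3 Further Order Reduction

The unreachable part of the state evolves autonomously, and this can save more integrators.

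**Theorem 2.** *Let $(A,C)$ be observable and $\tau>0$. There are stable $\tau$-exact tapped observers*

1° *of order $\dim\mathcal W$, with $k=1$;*

2° *of order $r^*$, with $\tau_j=j\tau/k$ and any sufficiently large $k$.*

**Proof.** To $a=\sum_lc_lb_l\in\mathcal K_{\mathbb C}$ associate the polynomial $p_a(s)=\sum_lc_ls^{l-1}$. For negative $\lambda_1,\dots,\lambda_r$, let $M=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, and let the $i$-th row of $T$ be $[1\ \lambda_i\ \cdots\ \lambda_i^\nu]T_0$. By (7),

$$
(Ta)_i=p_a(\lambda_i),\qquad(TAa)_i=\lambda_ip_a(\lambda_i).
$$

So the filter (6) is available and stable. If $r=0$, the arguments below apply with the filter omitted.

1° Let $r=\dim\mathcal W$. For nonzero $(a_0,a_1)\in\mathcal W$, the entire function $p_{a_0}(s)-e^{\tau s}p_{a_1}(s)$ is nonzero, because $e^{\tau s}$ is not rational. It is therefore nonzero at some negative point. We can thus choose $\lambda_1,\dots,\lambda_r$ successively so that each evaluation lowers the dimension of the common kernel in $\mathcal W$ by one. Then $(a_0,a_1)\mapsto Ta_0-e^{M\tau}Ta_1$ is injective on $\mathcal W$. Hence

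$$
(a_0,a_1)\mapsto(Ca_0,\ Ca_1,\ Ta_0-e^{M\tau}Ta_1)
$$

is injective on the space of all pairs with $a_0-e^{A\tau}a_1\in\mathcal R$. For $t\ge\tau$, the pair $(x(t),x(t-\tau))$ lies in this space, and its image is $(y(t),\,y(t-\tau),\,z(t)-e^{M\tau}z(t-\tau))$. A left inverse gives the observer.

2° Let $r=r^*$. If $p_1,\dots,p_d$ are linearly independent polynomials, then $\det[p_l(s_i)]$ is a nonzero polynomial in $s_1,\dots,s_d$. There are only finitely many different spaces $\mathcal K_\lambda$. We can therefore choose distinct negative $\lambda_i$, outside the spectrum of $A$, such that for every $\lambda$, any $\dim\mathcal K_\lambda$ rows of $T$ are jointly injective on $\mathcal K_\lambda$. Then

$$
(M-\lambda I)T\ \text{ is injective on }\mathcal K_\lambda\ \text{ for every }\lambda\in\mathbb C. \tag{10}
$$

Indeed, if $\lambda$ is none of the $\lambda_i$, this follows from $r\ge\kappa$. If $\lambda=\lambda_i$, one row is lost, but $r-1\ge\nu_c=\dim\mathcal K_\lambda$.

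The state $\xi=(x+\mathcal R,\tilde z)\in(\mathbb R^n/\mathcal R)\times\mathbb R^r$ obeys an autonomous equation $\dot\xi=\Lambda\xi$. Let $\mathcal Y=\{(Ca,Ta):a\in\mathcal R\}$. The class of the known signal $(y,z)=(Cx,Tx+\tilde z)$ modulo $\mathcal Y$ is a linear output of $\xi$.

We claim that this autonomous system is observable. Suppose that $\Lambda\xi=\lambda\xi$ and that $\xi$ has zero output. Then $\xi$ has a representative $(a,-Ta)$ with $Ca=0$. The eigenvector equation gives $a\in\mathcal K_\lambda$ and $(M-\lambda I)Ta=0$. By (10), $a=0$, which proves the claim.

Take $k\ge n+r$ so large that $-\tau\Lambda/k$ is the principal logarithm of $e^{-\tau\Lambda/k}$. Then $\Lambda$ is a polynomial in $e^{-\tau\Lambda/k}$, so the sampled system is also observable. Hence $\xi(t)$ is a fixed linear function of $(y,z)(t-j\tau/k)$, $j=0,\dots,k$.

We now know $x(t)+\mathcal R$, $Cx(t)$ and $Tx(t)=z(t)-\tilde z(t)$. These determine $x(t)$ linearly, because $T$ is injective on $\mathcal K\cap\mathcal R$ by (10). ∎

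### 2.4 Lower Bounds on the Order

The proofs in this subsection use exactness only for smooth inputs and zero initial data of the observer. They assume neither stability nor that $z$ estimates a linear function of $x$.

**Theorem 3.** *Every $\tau$-exact tapped observer (3) satisfies $kr\ge\dim\mathcal W\ge(k+1)\nu_c$.*

**Proof.** The second inequality follows from $(\mathcal K\cap\mathcal R)^{k+1}\subseteq\mathcal W$. For the first, let $\mathcal S$ be the reachable subspace of the joint system with state $(x,z)$. We claim that

$$
(a,0)\in\mathcal S,\quad a\in\mathcal K\quad\Longrightarrow\quad a=0. \tag{11}
$$

To see this, steer the joint system from rest to $(a,0)$ at time $\tau+\tau_1$ by a smooth input supported in $(\tau,\tau+\tau_1)$. All samples used in (3) at that time vanish, so $a=\hat x(\tau+\tau_1)=0$.

Put $t_j=\tau-\tau_j$. For $(a_0,\dots,a_k)\in\mathcal W$, we have $a_{j-1}-e^{A(t_{j-1}-t_j)}a_j\in\mathcal R$. Hence there is a smooth trajectory with $x(t_j)=a_j$ and $u(t_j)=0$ for all $j$. Choose it to depend linearly on the element of $\mathcal W$, and take $z(0)=0$. This defines a linear map $\mathcal W\to\mathbb R^{kr}$ with value $(z(t_0),\dots,z(t_{k-1}))$.

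Suppose that this value is zero. Then $a_0=\hat x(\tau)=0$, so the joint state is zero at time $\tau$. Modulo $\mathcal S$, the joint state obeys an autonomous linear equation. Thus $(a_j,0)\in\mathcal S$ for all $j$, and (11) gives $a_j=0$. The map is therefore injective. ∎

This count does not apply to (2), where delayed signals may be filtered and delayed again. The next theorem covers that case.

**Theorem 4.** *Let $(A,C)$ be observable. Every $\tau$-exact delay network (2) satisfies $r\ge r^*$. If, in addition, all its delays are integer multiples of some $h\in(0,\tau]$ and $k=\lfloor\tau/h\rfloor$, then $r\ge\nu_c+\lceil\nu_c/k\rceil$.*

The idea is to replace each delay by a constant gain and to study the resulting family of ordinary systems of order $r$.

Write the delay-free part of (2) as $\hat x=\Phi_{11}\eta+\Phi_{12}\omega$ and $\zeta=\Phi_{21}\eta+\Phi_{22}\omega$, with proper rational $\Phi_{ij}(s)$. Let $\Theta$ be the set of nonnegative integer combinations of the $h_i$. It has finitely many points in each bounded interval. Put $\Delta_\sigma=\operatorname{diag}(e^{-\sigma h_i})$. For large $|s|$ and large real $\sigma$, the series

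$$
\Phi_{11}+\Phi_{12}\sum_{l\ge0}(\Delta_\sigma\Phi_{22})^l\Delta_\sigma\Phi_{21}
=\sum_{\theta\in\Theta}e^{-\sigma\theta}\begin{bmatrix}Y_\theta(s)&U_\theta(s)\end{bmatrix} \tag{12}
$$

converges absolutely. Its coefficients are proper rational matrices, partitioned according to $\eta=\operatorname{col}(y,u)$.

The series has two interpretations. First, by the method of steps, the response of (2) from rest is the locally finite sum of the zero-state responses of $[Y_\theta\ U_\theta]$, each delayed by $\theta$. Second, for fixed large $\sigma$, it is the transfer matrix obtained from (2) by setting $\omega=\Delta_\sigma\zeta$. Its sum therefore has the form

$$
\begin{bmatrix}Y(s,\sigma)&U(s,\sigma)\end{bmatrix}=Q_\sigma+P_\sigma(sI_r-M_\sigma)^{-1}G_\sigma. \tag{13}
$$

Define the strictly proper matrices

$$
\mathcal E_0=(I-Y_0C)(sI-A)^{-1},\qquad
\mathcal E_\theta=-Y_\theta C(sI-A)^{-1}\quad(\theta>0). \tag{14}
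$$

Let $g_\theta(t)$ be their inverse Laplace transforms, extended analytically to all real $t$. Let the columns of $V$ be a basis of $\mathcal R$.

**Lemma 3.** *If (2) is $\tau$-exact, then*

1° *$g_\theta=0$ for $\theta>\tau$, and $\sum_{\theta\le\tau}g_\theta(t-\theta)=0$ for all real $t$;*

2° *for $a\in\mathcal K$, $g_0(0)a=a$ and $g_\theta(0)a=0$ when $\theta>0$;*

3° *for every large $\sigma$, there is a constant matrix $T_\sigma$ with*

$$
\sum_{\theta\le\tau}e^{-\sigma\theta}\mathcal E_\theta(s)V=P_\sigma(sI_r-M_\sigma)^{-1}T_\sigma. \tag{15}
$$

**Proof.** 1° With $u=0$ and the network at rest, the error is $x(t)-\hat x(t)=\varepsilon(t)x(0)$, where

$$
\varepsilon(t)=\sum_{\theta\le t}g_\theta(t-\theta).
$$

Exactness gives $\varepsilon(t)=0$ for $t\ge\tau$. So the analytic function $\sum_{\theta\le\tau}g_\theta(t-\theta)$ vanishes on an interval just after $\tau$, and hence everywhere. Passing the later points of $\Theta$ one at a time gives $g_\theta=0$ for $\theta>\tau$.

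2° We have $g_\theta(0)=\lim_{s\to\infty}s\mathcal E_\theta(s)$. The claim follows from (14) and $Ca=0$.

3° Let $x(0)=0$, and let $u$ be smooth and zero near $t=0$. Delaying $u$ by $\tau$ delays the error by $\tau$, so exactness forces the error to vanish for all $t\ge0$. This error is the sum of the responses of $\mathcal E_\theta B-U_\theta$ to $u$, each delayed by $\theta$.

Suppose that $\theta$ is the least index with $\mathcal E_\theta B-U_\theta\ne0$. This proper rational matrix then has zero response to every such input on some fixed initial interval. Its analytic impulse response and its feedthrough must both vanish, which is a contradiction. Thus $\mathcal E_\theta B=U_\theta$ for all $\theta$.

Fix a large $\sigma$ and put $\mathcal E=\sum_{\theta\le\tau}e^{-\sigma\theta}\mathcal E_\theta$. We have shown that

$$
\mathcal E\,(sI-A)=I-Y(s,\sigma)C,\qquad\mathcal EB=U(s,\sigma).
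$$

The columns of $V$ are combinations of columns of the matrices $A^iB$, and $s^iI-A^i$ is divisible by $sI-A$. Hence $V=(sI-A)X_1(s)+BX_2(s)$ for some polynomial matrices $X_1,X_2$. By (13),

$$
\mathcal EV=(I-YC)X_1+UX_2=X_3+P_\sigma(sI-M_\sigma)^{-1}X_4
$$

with polynomial matrices $X_3,X_4$. Polynomial division gives $X_4=(sI-M_\sigma)X_5+T_\sigma$ with $T_\sigma$ constant. Since $\mathcal EV$ is strictly proper, the polynomial part $X_3+P_\sigma X_5$ is zero. This proves (15). ∎

**Proof of Theorem 4.** *Step 1: $r\ge\kappa$.* The Laplace transform $\hat\varepsilon$ of $\varepsilon$ is entire, because $\varepsilon$ is supported in $[0,\tau]$. For large real $s$, it equals $\sum_{\theta\le\tau}e^{-s\theta}\mathcal E_\theta(s)$. Using (15) with $\sigma=s$, and using (14), we obtain

$$
\operatorname{rank}\big(\hat\varepsilon(s)V\big)\le r,\qquad
\hat\varepsilon(s)(sI-A)a=a\quad(a\in\mathcal K_{\mathbb C}).
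$$

Both statements extend to all complex $s$ by the identity theorem, applied in the first case to the minors of size $r+1$. If $a\in\mathcal K_\lambda$, then $(\lambda I-A)a\in\mathcal R_{\mathbb C}$, so $a$ lies in the range of $\hat\varepsilon(\lambda)V$. Hence $r\ge\kappa$. This proves the theorem when $\nu_c=0$, and we assume $\nu_c\ge1$ from now on.

*Step 2: a common characteristic polynomial.* Let the columns of $N$ be an orthonormal basis of $\mathcal K\cap\mathcal R$, and put $\gamma_\theta=N^Tg_\theta N$. By Lemma 3, $\gamma_0(0)=I_{\nu_c}$ and $\gamma_\theta(0)=0$ for $\theta>0$. For each large integer $\sigma$, take a minimal realization

$$
\sum_{\theta\le\tau}e^{-\sigma\theta}\gamma_\theta(t)=\bar P_\sigma e^{\bar M_\sigma t}\bar T_\sigma. \tag{16}
$$

Its order is at most $r$ by (15), and $\bar P_\sigma\bar T_\sigma=I_{\nu_c}$. The eigenvalues of $\bar M_\sigma$ are among the finitely many poles of the $\mathcal E_\theta$, so only finitely many characteristic polynomials occur. There is thus an infinite set $\Sigma$ of such integers on which $\bar M_\sigma$ has one and the same characteristic polynomial. Its degree $\bar r$ satisfies $\nu_c\le\bar r\le r$.

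*Step 3: $\bar r\ge\nu_c+1$.* Suppose that $\bar r=\nu_c$. Then $\bar T_\sigma=\bar P_\sigma^{-1}$, so the trace of (16) is $\operatorname{tr}e^{\bar M_\sigma t}$, which does not depend on $\sigma\in\Sigma$. Distinct real exponentials are linearly independent on the unbounded set $\Sigma$. Hence $\operatorname{tr}\gamma_\theta\equiv0$ for all $\theta>0$. Part 1° of Lemma 3 now gives $\operatorname{tr}\gamma_0\equiv0$, contrary to $\gamma_0(0)=I_{\nu_c}$. Together with Step 1, this proves $r\ge r^*$.

*Step 4: commensurate delays.* Let all delays be multiples of $h$, and put $\gamma_{jh}=0$ if $jh\notin\Theta$. Consider the following formal power series in $\alpha$, whose coefficients are polynomials in $d$:

$$
\Gamma(\alpha,d)=\sum_{l\ge0}\alpha^l\sum_{j=0}^kd^{\,j}\gamma_{jh}(lh).
$$

Its coefficient of $\alpha^0$ is $I_{\nu_c}$, and each other coefficient has degree at most $k$ in $d$.

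The polynomial $\varphi(\alpha)=\det(I-\alpha e^{h\bar M_\sigma})$ is the same for all $\sigma\in\Sigma$. Its degree is exactly $\bar r$, since $e^{h\bar M_\sigma}$ is invertible. Write

$$
\varphi(\alpha)\det\Gamma(\alpha,d)=\sum_{l\ge0}f_l(d)\,\alpha^l. \tag{17}
$$

In the expansion of the determinant, every factor that depends on $d$ carries at least one power of $\alpha$. Therefore $\deg f_l\le kl$.

For $d=e^{-\sigma h}$ with $\sigma\in\Sigma$, (16) gives $\Gamma=\bar P_\sigma(I-\alpha e^{h\bar M_\sigma})^{-1}\bar T_\sigma$. The left side of (17) is then

$$
\det\begin{bmatrix}I-\alpha e^{h\bar M_\sigma}&\bar T_\sigma\\-\bar P_\sigma&0\end{bmatrix}.
$$

Each nonzero term of this determinant takes $\nu_c$ entries from $\bar T_\sigma$, and hence $\bar r-\nu_c$ entries from the upper left block. Its degree in $\alpha$ is thus at most $\bar r-\nu_c$. For $l>\bar r-\nu_c$, the polynomial $f_l$ consequently has infinitely many roots and is zero.

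Now substitute $d=\alpha$ in (17). The right side becomes a polynomial of degree at most $(k+1)(\bar r-\nu_c)$. On the left side, for $i\ge k$, the coefficient of $\alpha^i$ in $\Gamma(\alpha,\alpha)$ is

$$
\sum_{j=0}^k\gamma_{jh}(ih-jh)=0
$$

by part 1° of Lemma 3. So $\Gamma(\alpha,\alpha)$ is a polynomial matrix, equal to $I_{\nu_c}$ at $\alpha=0$. The left side of (17) is therefore a nonzero polynomial multiple of $\varphi$. Comparing degrees gives $\bar r\le(k+1)(\bar r-\nu_c)$, and hence $r\ge\bar r\ge\nu_c+\lceil\nu_c/k\rceil$. ∎

**Remark 2.** Even if the matrices in (2) vary with time, $r\ge\nu_c$ remains necessary. Indeed, starting from rest, steer $x$ to any $a\in\mathcal K\cap\mathcal R$ at a time $t>\tau$, by an input supported in an open interval that ends at $t$ and is shorter than every delay. Then $\eta(t)=0$ and $\omega(t)=0$, so $a=P(t)z(t)$ and $\operatorname{rank}P(t)\ge\nu_c$. For a controllable system, time-varying gains can thus save at most one integrator over Theorem 1 with $k=\nu$. Theorem 4 shows that constant gains cannot save it.

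## 3 Appointed-time Unknown Input Observers

We return to the full model (1), under the conditions used in Lv et al. (2022).

**Assumption 1.**

1° $\operatorname{rank}\begin{bmatrix}0&F\\F&CE\end{bmatrix}=\operatorname{rank}(F)+\operatorname{rank}\begin{bmatrix}E\\F\end{bmatrix}$;

2° $\operatorname{rank}\begin{bmatrix}A-sI&E\\C&F\end{bmatrix}=n+\operatorname{rank}\begin{bmatrix}E\\F\end{bmatrix}$ for all $s\in\mathbb C$.

### 3.1 Model Reconfiguration

The decoupling below is standard [Hou and Müller (1994)]. We spell it out because the lower bounds need it to be reversible.

Invertible transformations of $y-Du$ and of $w$ bring $F$ to the form $\operatorname{diag}(0,I)$. The outputs become $\bar y=\bar Cx$ and $y_3=C_3x+w_3$, and $Ew=\bar E\bar w+E_3w_3$. With $\bar A=A-E_3C_3$,

$$
\dot x=\bar Ax+Bu+E_3y_3+\bar E\bar w.
$$

After discarding directions of $\bar w$ that have no effect, $\bar E$ has full column rank. Condition 1° then says that $\bar C\bar E$ has full column rank. Condition 2° says that $\begin{bmatrix}\bar A-sI&\bar E\\ \bar C&0\end{bmatrix}$ has full column rank for all $s$.

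Transform $\bar y$ invertibly into $y_1=\bar C_1x$ and $y_2=\bar C_2x$, with $\bar C_1\bar E=0$ and $\bar C_2\bar E=I$. Let $x_1=Zx$, where $Z$ has full row rank and $\ker Z=\operatorname{im}\bar E$. Then $(x_1,y_2)$ are coordinates for $x$. With $v=\operatorname{col}(u,y_2,y_3)$, the model takes the form

$$
\dot x_1=A_1x_1+B_1v,\qquad y_1=C_1x_1, \tag{18}
$$

$$
\dot y_2=A_2x_1+B_2v+\bar w,\qquad y_3=C_3x+w_3. \tag{19}
$$

By the eigenvector test, condition 2° is now equivalent to the observability of $(A_1,C_1)$.

### 3.2 The Minimal Order

**Theorem 5.** *Let (1) satisfy Assumption 1, and let $\tau>0$ be arbitrary. With the notation (4) and (5), the following hold.*

1° *The least order of a $\tau$-exact delay network is $r^*$, and a stable tapped observer attains it. One has $r^*\le\nu+1$, with equality if and only if $\nu\ge1$ and $\mathcal K\subseteq\mathcal R$.*

2° *For all delays $0<\tau_1<\dots<\tau_k=\tau$, there is a stable $\tau$-exact tapped observer of order $\nu+\lceil\nu/k\rceil$. Its poles may be any self-conjugate list in the region (8). If $\mathcal K\subseteq\mathcal R$, no $\tau$-exact tapped observer with $k$ delays has lower order.*

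3° *Let $\mathcal K\subseteq\mathcal R$ and $0<h\le\tau$. The least order of a $\tau$-exact delay network whose delays are integer multiples of $h$ is*

$$
\nu+\left\lceil\frac{\nu}{\lfloor\tau/h\rfloor}\right\rceil.
$$

4° *The least order of a $\tau$-exact tapped observer with the single delay $\tau$ is*

$$
\dim\{(a_0,a_1)\in\mathcal K^2:a_0-e^{A\tau}a_1\in\mathcal R\},
$$

*and a stable observer attains it. This number lies between $2\nu_c$ and $\nu+\nu_c$, so it equals $2\nu$ if and only if $\mathcal K\subseteq\mathcal R$.*

*The condition $\mathcal K\subseteq\mathcal R$ holds in particular when $(A,[B\ E])$ is controllable.*

**Proof.** The signals $(y,u)$ and $(y_1,v)$ are related by a constant invertible matrix, and $y_2$ is measured. A $\tau$-exact observer for (18) therefore yields one for (1) with the same order, delays, matrix $M$ and form (2) or (3).

Conversely, take any $x_1(0)$ and any smooth $v$. Solving (19) for $\bar w$ and $w_3$ produces a trajectory of (1) with smooth inputs. A $\tau$-exact observer for (1) thus yields an observer for (18), of the same order, delays and form, that is exact for all smooth $v$. This is all that Theorems 3 and 4 require.

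Next we compare the indices of the two systems. In the coordinates $(x_1,y_2)$, we have $\mathcal K=\ker C_1\times\{0\}$. The space $\mathcal R$ is the smallest $\bar A$-invariant subspace containing the images of $B$, $E_3$ and $\bar E$. Hence $\mathcal R=\mathcal R_1\times\mathbb R^{\operatorname{rank}\bar E}$, where $\mathcal R_1$ is the reachable subspace of $(A_1,B_1)$. Since $A$ and $\bar A$ agree modulo $\mathcal R$, the map induced by $A$ on $\mathbb R^n/\mathcal R$ is the one induced by $A_1$ modulo $\mathcal R_1$. The numbers $\nu$, $\nu_c$, $\kappa$ and $\dim\mathcal W$ depend only on this induced map and on the projection $\mathcal K\to\mathbb R^n/\mathcal R$. They are therefore the same for (1) and (18).

If $\nu=0$, all the stated orders are zero and a static estimate attains them. Otherwise we apply Section 2 to (18), noting that $\mathcal K\subseteq\mathcal R$ means $\nu_c=\nu$.

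Part 1° follows from Theorems 2 and 4, together with $\nu_c\le\kappa\le\nu$. Part 2° follows from Theorems 1 and 3. In part 3°, Theorem 4 gives the lower bound, and Theorem 1 with $\tau_j=jh$ gives an observer that is exact from time $\lfloor\tau/h\rfloor h\le\tau$ onward.

The formula in part 4° follows from Theorems 2 and 3, and the latter also gives the bound $2\nu_c$. Finally, the projection $(a_0,a_1)\mapsto a_0$ maps $\mathcal W$ into $\mathcal K$ with kernel $\{0\}\times(\mathcal K\cap\mathcal R)$, so $\dim\mathcal W\le\nu+\nu_c$. ∎

**Remark 3.** Assumption 1 is known to be necessary in related settings; see Hautus (1983) and the journal version of Lv et al. (2022). The usual arguments also apply to (2). If 2° fails, some trajectory has $u=0$ and $y=0$ while $x$ is not eventually zero. If 1° fails, there is $b=\bar E\bar w_0\ne0$ with $\bar Cb=0$. From rest, with $u=0$ and $y_3=0$, apply a nonnegative pulse of unit area along $\bar w_0$ during $(\tau,\tau+\delta)$. Then $x(\tau+\delta)=b+O(\delta)$, whereas $y=O(\delta)$ uniformly and so $\hat x(\tau+\delta)=O(\delta)$.

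## 4 Applications and Examples

Consider agents $\dot x_i=\breve Ax_i+\breve Bu_i$, $y_i=\breve Cx_i$, on a graph with weights $a_{ij}$. As in Lv et al. (2022), the consensus error $\xi_i=\sum_ja_{ij}(x_i-x_j)$ obeys (1) with $(A,E,C)=(\breve A,\breve B,\breve C)$ and $B,D,F$ zero. The relative input is unknown and the relative output is measured. The attack-free protocol of that paper applies zero input before time $\tau$. Afterwards it uses the observer only through the estimate of $\xi_i$.

**Corollary 1.** *Suppose that these matrices satisfy Assumption 1 and $\operatorname{rank}\breve C=m<n$. In that protocol, each observer of order $2(n-m)$ can be replaced by one of order $n-m+1$, driven only by the relative output, without changing the agent trajectories.*

**Proof.** Apply part 2° of Theorem 5 with $k=n-m$. Both observers return $\xi_i(t)$ for $t\ge\tau$, so the agents and the adaptive gains obey the same differential equations. ∎

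**Example 1.** A planar point mass $\ddot y_1=u_1$, $\ddot y_2=u_2$ has $n=4$ and $\nu=\nu_c=2$. The pairwise design has order 4, and the minimal order is 3. Take $Tx=\operatorname{col}(\dot y_1,\ \dot y_2+y_1,\ y_2)$ and $\chi(s)=(s+1)^3$. With $\rho=z_3-y_2$, the filter is

$$
\dot z_1=u_1-\rho,\qquad\dot z_2=z_1+u_2-3\rho,\qquad\dot z_3=z_2-y_1-3\rho.
$$

Let $h=\tau/2$ and $\rho_j=e^{-jh}\rho(t-jh)$, and put

$$
d_1=\frac{3\rho_0-4\rho_1+\rho_2}{2h},\qquad d_2=\frac{\rho_0-2\rho_1+\rho_2}{h^2}.
$$

Since $e^t\rho(t)$ is a polynomial of degree at most two, these differences are exact: $d_1=\dot\rho+\rho$ and $d_2=\ddot\rho+2\dot\rho+\rho$. The error equations give $\tilde z_2=\dot\rho+3\rho$ and $\tilde z_1=\ddot\rho+3\dot\rho+3\rho$. Hence, for all $t\ge\tau$,

$$
\dot y_1=z_1-\rho-d_1-d_2,\qquad\dot y_2=z_2-y_1-2\rho-d_1.
$$

**Example 2.** Let $\dot x_a=x_b+u$, $\dot x_b=0$ and $y=x_a$, with $x_a,x_b\in\mathbb R^m$. Here $\nu=m$ and $\nu_c=0$, while $\mathcal K_0=\mathcal K_{\mathbb C}$ gives $\kappa=m$. The minimal order is therefore $m$, which shows that $\kappa$ cannot be omitted from (5). For $k=1$ we have $\dim\mathcal W=m$, so one delay already attains half the order of the pairwise design.

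## 5 Conclusion

Under Assumption 1, the least order of a linear time-invariant appointed-time observer with finitely many point delays is the number $r^*\le\nu+1$ in (5), for every preset time. When all unmeasured directions are reachable, the exact order with $k$ output delays is $\nu+\lceil\nu/k\rceil$, and the known order $2\nu$ is the case $k=1$.

Two questions remain open here. For a prescribed set of $k\ge2$ output delays and $\mathcal K\not\subseteq\mathcal R$, we obtain in general only the bounds of Theorems 1 and 3. Sensitivity to measurement noise has not been analysed, and it may favour orders above the minimum.
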